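# Exceptional directions for Hölder metric subregularity in Banach spaces and application to tangent cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

In finite dimensions every analytic constraint system is Hölder metrically subregular, while in a Hilbert space a single quadratic equation need not be. We ask in how many directions the property can fail. For an analytic equation between Banach spaces together with finitely many analytic inequalities, we show that at every solution the directions admitting no Hölder order form a cone of infinite codimension. No Fredholm or regularity assumption is needed. For finitely many polynomial constraints, the exact directional order takes finitely many positive rational values outside a set of infinite codimension. In contrast, on a closed subspace of infinite codimension of a separable Hilbert space, one quartic equation realizes any lower semicontinuous function of the direction with values in $[0,1/4]$. For polynomial systems of bounded degree, the orders guaranteed outside a set of codimension $k+1$ are exactly those guaranteed everywhere in $k+1$ variables. Consequences for tangent cones are derived.

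**Mathematics Subject Classification:** 49J52, 49J53, 90C30, 14P10, 46G20.

**Key words:** Error bound, Directional Hölder metric subregularity, Łojasiewicz inequality, Infinite codimension, Strength of polynomials, Tangent cone.

## 1 Introduction

Consider a system of equations and inequalities with solution set

$$S=\{x\in\Omega:\ H(x)=0,\ \ h_i(x)\le 0,\ i=1,\dots,m\},\tag{1}$$

where $X,Y$ are real Banach spaces, $\Omega\subseteq X$ is open, $H:\Omega\to Y$ and $h=(h_1,\dots,h_m):\Omega\to\mathbb R^m$. We call the system *analytic* if $H$ and $h$ are real analytic, and *polynomial* if they are continuous polynomials on $\Omega=X$. It is the generalized equation $0\in F(x)$ for

$$F(x):=(H(x),h(x))+\{0_Y\}\times\mathbb R^m_+ .$$

With the maximum norm on $Y\times\mathbb R^m$, its residual is

$$\varphi(x):=d(0,F(x))=\max\{\|H(x)\|,h_1(x),\dots,h_m(x)\}.$$

To bound the error of an approximate solution by its residual, one needs an estimate

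$$d(x,S)\le\tau\,\varphi(x)^\gamma,\qquad \tau>0,\ \gamma\in(0,1].\tag{2}$$

If (2) holds near $\bar x\in S$, then $F$ is called *metrically $\gamma$-subregular* at $\bar x$.

When $X$ and $Y$ are finite dimensional, every analytic system has this property for some $\gamma$. This is the Łojasiewicz inequality ([17], [19]). Explicit orders, which tend to zero as $\dim X$ grows, are known for polynomial systems ([3], [14], [15]). In infinite dimensions the theorem is false: the equation

$$\sum_{j\ge1}2^{-j}y_j^2=0,\qquad (x,y)\in\mathbb R\times\ell^2,\tag{3}$$

admits no order at the origin. The related gradient inequality fails as well ([11]). Its extensions to Banach spaces rest on additional hypotheses, typically that a second derivative is Fredholm ([1], [6], [23]).

For the computation of tangent cones, (2) is needed only around a given direction. Directional subregularity was studied by Gfrerer [10] for $\gamma=1$. The Hölder version below is due to Ngai, Tron and Tinh [20], who gave sufficient conditions for it in Banach spaces, related to the 2-regularity of [12]. Throughout, directions are nonzero vectors.

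**Definition 1** *The mapping $F$ is $\gamma$-subregular at $\bar x\in S$ in direction $u$ if there are $\tau,\delta>0$ such that (2) holds for all $x=\bar x+tv$ with $0<t<\delta$ and $\|v-u\|<\delta$. The exact order $\gamma_F(u)$ is the supremum of such $\gamma\in(0,1]$, with $\sup\emptyset=0$. The exceptional cone is*
$$\mathcal E(F,\bar x):=\{u\ne0:\ \gamma_F(u)=0\}.$$

The function $\gamma_F$ is lower semicontinuous and constant on rays, so $\mathcal E(F,\bar x)\cup\{0\}$ is a closed cone. For (3), this cone is only the line $\mathbb R\times\{0\}$. This suggests a question that does not seem to have been considered: *if nothing is assumed beyond analyticity, how large can the exceptional cone be, and how can $\gamma_F$ vary?* We measure size as follows. Submanifolds are embedded, but need not be closed or connected.

**Definition 2** *A subset of $X$ has codimension at least $k$ if it is covered by countably many analytic submanifolds of codimension $k$. It has infinite codimension if this holds for every $k$.*

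Our main result is that the exceptional cone of an analytic system has infinite codimension at every solution (Theorem 10). For finitely many polynomial constraints more is true: outside a set of infinite codimension, $\gamma_F$ takes finitely many positive rational values (Theorem 18). An exceptional set must be allowed in both statements. Indeed, on a closed subspace of infinite codimension of a separable Hilbert space, the exact order of one quartic equation can be any lower semicontinuous function of the direction with values in $[0,1/4]$ (Theorem 14).

We also identify the orders that polynomial systems of degree at most $d$ are guaranteed to have outside a set of codimension $k+1$. They are those guaranteed everywhere on $\mathbb R^{k+1}$ (Theorem 16). The known finite dimensional bounds thus yield directional orders that depend neither on the dimension nor on the number of constraints.

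Section 2 establishes error bounds for finite dimensional systems with a parameter in a Banach space. Section 3 applies them to sections of an analytic system and constructs the quartic examples. Section 4 treats polynomial systems, and Section 5 turns to tangent cones.

## 2 Error bounds with a parameter

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the points under consideration, and $a\asymp b$ if $a\lesssim b\lesssim a$. We put $[a]_+=\max\{a,0\}$.

### 2.1 Generic parameters and codimension

Let $P$ be an open ball in a Banach space. The ring $\mathcal O$ of real analytic functions on $P$ is an integral domain, and we denote its field of fractions by $\mathbb K$. A statement holds for *generic* $p\in P$ if there is a nonzero $\Delta\in\mathcal O$ such that it holds whenever $\Delta(p)\ne0$. Finitely many such statements hold simultaneously for generic $p$.

A *chart of codimension $k$* consists of a splitting $X=X_0\oplus W$, with $X_0$ closed and $\dim W=k$, an open ball $P\subseteq X_0$, and a map $\psi(p)=p+\theta(p)$ with $\theta:P\to W$ analytic. Every analytic submanifold of codimension $k$ is locally the image of a chart. The map $(p,w)\mapsto\psi(p)+w$ is an analytic diffeomorphism of $P\times W$ onto an open subset of $X$.

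**Lemma 3** *Let $A$ be contained in an open set $O\subseteq X$, and let $K\in\mathbb N$. Suppose that, for every chart $\psi$ of codimension less than $K$ with values in $O$, one has $\psi(p)\notin A$ for generic $p$. Then $A$ has codimension at least $K$.*

*Proof.* Having codimension at least $k$ is a local property. Indeed, by Stone's theorem, an open cover of a metric space has an open refinement consisting of countably many disjoint families. A union of submanifolds of codimension $k$ lying in disjoint open sets is again such a submanifold.

By induction on $k$, it therefore suffices to show that $\psi(\Delta^{-1}(0))$ has codimension at least $k+1$ when $\psi$ has codimension $k$ and $\Delta\ne0$. Every zero $p$ of $\Delta$ has a finite order $j\ge1$. Choose $v$ with $\partial_v^j\Delta(p)\neq0$. Near $p$, all zeros of order $j$ lie on the analytic hypersurface $\partial_v^{j-1}\Delta=0$. Taking the union over $j$ completes the proof. □

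A submanifold of codimension $k+1$ meets one of codimension $k$ in a nowhere dense subset of the latter. By Baire's theorem, a set of codimension at least $k+1$ thus contains no nonempty submanifold of codimension $k$.

### 2.2 Analytic families

For finitely many parameters, Łojasiewicz inequalities in families are classical (see [18]). We need a version with infinitely many parameters, locally uniform constants, and an analytic exceptional set. We use the following tools.

**Fact 4** ([5], Corollary 2.6.7 and Theorem 2.7.2)

*(i) If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|\lesssim|f|^\beta$ for some $\beta\in(0,1]$. In particular, such functions are Hölder continuous.*

*(ii) A closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities.*

Let $\mathcal A_N$ be the ring of series $f=\sum_\alpha f_\alpha(p)z^\alpha$, $z\in\mathbb R^N$, for which there is a nonzero $\Delta\in\mathcal O$ with two properties:

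- all $f_\alpha$ belong to $\mathcal O[1/\Delta]$;
- whenever $\Delta(p_0)\ne0$, the series is the expansion in $z$ of a function analytic near $(p_0,0)$.

**Proposition 5** *Let $f_1,\dots,f_r\in\mathcal A_N$ have zero constant terms. There is $\gamma\in(0,1]$ such that, for generic $p_0$, every $(p,z)$ near $(p_0,0)$ admits $\tilde z$ with*
$$f_i(p,\tilde z)\le0\quad(i=1,\dots,r),\qquad|\tilde z-z|\lesssim\max_i[f_i(p,z)]_+^\gamma .$$
*The neighborhood and the constant may depend on $p_0$.*

*Proof.* We use induction on $N$, the case $N=0$ being trivial. Zero series may be discarded, and the empty system is trivial.

Choose a real vector at which none of the lowest order homogeneous parts of the $f_i$, viewed as polynomials over $\mathbb K$, vanishes. Take it as the last basis vector and write $z=(z',s)$. Then
$$f_i(p,0,s)=\ell_i(p)s^{n_i}+\text{higher powers of }s,\qquad n_i\ge1,\quad \ell_i\neq0 .$$
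Multiplying $\Delta$ by the numerators of the $\ell_i$, we make them invertible in $\mathcal O[1/\Delta]$.

If $\Delta(p_0)\neq0$, the Weierstrass preparation theorem with parameters in a Banach space ([21]) gives, near $(p_0,0)$,
$$f_i(p,z)=U_i(p,z)\,Q_i(a(p,z'),s),\qquad Q_i(a,s):=s^{n_i}+\sum_{j<n_i}a_{ij}s^j.\tag{4}$$
Here $U_i$ and $a=(a_{ij})$ are real analytic and $U_i(p_0,0)\neq0$. Since $f_i(p,0,\cdot)$ vanishes to order $n_i$ at $0$, one has $a(p,0)=0$. So (4) is the unique Weierstrass factorization for each fixed $p$. Solving (4) recursively in the powers of $z'$ expresses the Taylor coefficients of $a_{ij}(p,\cdot)$ as universal polynomials in those of $f_i(p,\cdot)$ and in $1/\ell_i(p)$. Hence the $a_{ij}$ are elements of $\mathcal A_{N-1}$ that do not depend on $p_0$.

A *pattern* consists of signs $\sigma_1,\dots,\sigma_r\in\{\pm1\}$, an index $l$, and signs $\eta_j\in\{\pm1\}$ for $1\le j<n_l$. To each pattern we attach the compact set $K$ of all $(a,s)$ with coordinates in $[-1,1]$ such that
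$$\sigma_iQ_i\le0\ \ (1\le i\le r),\qquad Q_l=0,\qquad\eta_j\partial_s^jQ_l\le0\ \ (1\le j<n_l).\tag{5}$$
It contains the origin. For fixed $a$, descending induction on $j$ shows that the last group of conditions defines an interval on which $Q_l$ is monotone (Thom's lemma). So at most one $s$ satisfies (5). The compact set $K$ is therefore the graph of a continuous semialgebraic function $\xi$ on a compact set $B\ni0$.

By Fact 4(i), there is $\beta\in(0,1]$, common to the finitely many patterns, such that $\xi$ is $\beta$-Hölder and (5) has an error bound of order $\beta$ on the cube. By Fact 4(ii), $B$ coincides near $0$ with a finite union of sets
$$B_\nu=\{a:\ q_{\nu\mu}(a)\le0\text{ for all }\mu\},$$
where the $q_{\nu\mu}$ are polynomials. Omitting the pieces that miss $0$ and the inequalities inactive at $0$, we may assume $q_{\nu\mu}(0)=0$. Apply the induction hypothesis to the family $(q_{\nu\mu}\circ a)_\mu$, for every pattern and every $\nu$. Let $\gamma'$ be the least of the resulting orders.

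Now let $p_0$ be generic, let $(p,z)$ be near $(p_0,0)$, and put $\varepsilon=\max_if_i(p,z)$. If $\varepsilon\le0$, take $\tilde z=z$. Otherwise choose the pattern in which $\sigma_i=\operatorname{sign}U_i(p_0,0)$, $f_l(p,z)=\varepsilon$, and the last group of conditions in (5) holds at $(a(p,z'),s)$. By (4), this point violates (5) by $O(\varepsilon)$. Hence there is $b\in B$ with
$$|b-a(p,z')|+|\xi(b)-s|\lesssim\varepsilon^\beta .$$
As $b$ is near $0$, it lies in some $B_\nu$, and so $q_{\nu\mu}(a(p,z'))\lesssim\varepsilon^\beta$ for all $\mu$. The induction hypothesis gives $\tilde z'$ with
$$\tilde a:=a(p,\tilde z')\in B,\qquad|\tilde z'-z'|\lesssim\varepsilon^{\beta\gamma'}.$$
Put $\tilde z=(\tilde z',\xi(\tilde a))$. Then
$$|\xi(\tilde a)-s|\lesssim|\tilde a-b|^\beta+\varepsilon^\beta\lesssim\varepsilon^{\beta^2\gamma'} .$$
In particular $\tilde z$ is near $0$, and (4), (5) give $f_i(p,\tilde z)\le0$. Thus $\gamma=\beta^2\gamma'$ works. □

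The next lemma replaces an equation in $Y$ by finitely many scalar equations. Its proof is the Grauert–Hironaka division with a parameter (compare [4]).

**Lemma 6** *Let $\Phi$ be analytic near $P\times\{0\}\subseteq P\times\mathbb R^N$, with values in $Y$ and $\Phi(\cdot,0)=0$. There are $f_1,\dots,f_r\in\mathcal A_N$ with zero constant terms such that, for generic $p_0$ and $(p,z)$ near $(p_0,0)$,*
$$|f_i(p,z)|\lesssim\|\Phi(p,z)\|,\qquad f_1(p,z)=\dots=f_r(p,z)=0\ \Longrightarrow\ \Phi(p,z)=0.$$

*Proof.* Let $I\subseteq\mathbb K[[z]]$ be the ideal generated by the series $y^*\circ\Phi$, $y^*\in Y^*$. We may assume $I\ne0$. Order the exponents $\alpha\in\mathbb N^N$ by the weight $\lambda\cdot\alpha$, where the $\lambda_j>0$ are linearly independent over $\mathbb Q$. By Dickson's lemma, the least exponents of the nonzero elements of $I$ form a set
$$\mathcal N=\bigcup_{i=1}^r(\alpha_i+\mathbb N^N).$$
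Truncating multipliers and clearing denominators, we find $f_i\in I$ with least exponent $\alpha_i$ which is a finite combination of the generators with coefficients in $\mathcal O[z]$. This gives the first assertion.

Let $\ell_i$ be the coefficient of $z^{\alpha_i}$ in $f_i$. Put $\Delta=\prod\ell_i$ and write $f_i/\ell_i=z^{\alpha_i}-\rho_i$. There is $\kappa>0$ such that all terms of each $\rho_i$ have weight at least $\lambda\cdot\alpha_i+\kappa$.

We define operators $\Pi,T,D_1,\dots,D_r$ on $\mathcal O[1/\Delta][[z]]$ monomial by monomial. If $\alpha\notin\mathcal N$, let $\Pi z^\alpha=z^\alpha$. If $i$ is the first index with $\alpha\in\alpha_i+\mathbb N^N$, let $D_iz^\alpha=z^{\alpha-\alpha_i}$ and $Tz^\alpha=z^{\alpha-\alpha_i}\rho_i$. All other values are zero. Then $\mathrm{Id}-T=\Pi+\sum(f_i/\ell_i)D_i$, and $T$ raises weights by at least $\kappa$.

For $g=y^*\circ\Phi$, the formal series $\hat g=\sum_{j\ge0}T^jg$ therefore satisfies $g=\Pi\hat g+\sum(f_i/\ell_i)D_i\hat g$. The series $\Pi\hat g$ belongs to $I$ and has no exponent in $\mathcal N$, so it is zero. Thus
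$$g=\sum_i(f_i/\ell_i)\,D_i\hat g.\tag{6}$$

Let $\Delta(p_0)\ne0$ and put $\|\sum b_\alpha z^\alpha\|_\sigma=\sum|b_\alpha|\sigma^{\lambda\cdot\alpha}$. By the Cauchy estimates, for $p$ near $p_0$ and small $\sigma>0$,
$$\|\rho_i(p,\cdot)\|_\sigma\lesssim\sigma^{\lambda\cdot\alpha_i+\kappa},\qquad\|g(p,\cdot)\|_\sigma<\infty,$$
and the admissible ranges of $p$ and $\sigma$ do not depend on $y^*$. Fix $\sigma$ so small that $T$, evaluated at any such $p$, has norm at most $1/2$. Then all series in (6) converge on the polydisc $|z_j|<\sigma^{\lambda_j}$. At a common zero of the $f_i$ in this polydisc, $y^*\circ\Phi$ vanishes for every $y^*$. □

**Theorem 7** *Let $\Phi$, with values in $Y$, and the real functions $\phi_1,\dots,\phi_m$ be analytic near $P\times\{0\}\subseteq P\times\mathbb R^N$. Put $R=\max\{\|\Phi\|,\phi_1,\dots,\phi_m\}$. There is $\gamma\in(0,1]$ such that, for generic $p_0$, either $R(p_0,0)>0$ or*
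$$d\big(z,\{\tilde z:\ R(p,\tilde z)=0\}\big)\lesssim R(p,z)^\gamma\quad\text{for all }(p,z)\text{ near }(p_0,0).$$

*Proof.* If $\Phi(\cdot,0)\not\equiv0$, then $R(p_0,0)>0$ for generic $p_0$. Suppose $\Phi(\cdot,0)\equiv0$. A function $\phi_i$ with $\phi_i(\cdot,0)\not\equiv0$ is negative near $(p_0,0)$ when $p_0$ is generic and $R(p_0,0)=0$, so it may be omitted. Apply Proposition 5 to the remaining $\phi_i$ and to the functions $\pm f_j$ of Lemma 6. □

### 2.3 Polynomial families

For polynomial families we can keep track of the exact order.

**Fact 8** *Consider a semialgebraic family of sets $V_a$ and of nonnegative functions $\rho_a,\varphi_a$ on $V_a$, each $\rho_a$ being bounded. There is a finite set $\Gamma\subset\mathbb Q\cap(0,1]$ such that, for every $a$, the set of $\gamma\in(0,1]$ with $\rho_a\lesssim\varphi_a^\gamma$ on $V_a$ is either empty or an interval $(0,\gamma_a]$ with $\gamma_a\in\Gamma$.*

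Indeed, the inequality means that $\sup\{\rho_a(z):\varphi_a(z)\le t\}=O(t^\gamma)$ as $t\downarrow0$. In a semialgebraic family of functions of $t$, only finitely many leading exponents occur, and they are rational (see [7]).

Fix $N,d,r$. Let $\mathcal C$ be the set of tuples $c=(c_1,\dots,c_r)$ of polynomials of degree at most $d$ on $\mathbb R^N$ with $c(0)\le0$. Put
$$Z_c=\{z:\ c(z)\le0\},\qquad\varphi_c=\max_i[c_i]_+ .$$
Let $\gamma(c)$ be the exact order of this system at $0$ in direction $(1,0,\dots,0)$. It is positive by Fact 4(i). By Fact 8, with $\delta$ included among the parameters, it is rational, is attained, and takes finitely many values on $\mathcal C$.

**Proposition 9** *There is a finite semialgebraic partition of $\mathcal C$ such that $\gamma(\cdot)$ has a constant value $\gamma_A$ on each piece $A$, and the following holds. Every $c_0\in A$ admits $C,\delta>0$ such that, for all $c,c'\in A$ near $c_0$,*
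$$d(z,Z_c)\le C\varphi_c(z)^{\gamma_A}\qquad\text{if }z=t(1,w),\ 0<t<\delta,\ |w|<\delta,\tag{7}$$
$$d(z',Z_c)\le C|z'|\,|c-c'|\qquad\text{if }z'\in Z_{c'},\ |z'|<\delta.\tag{8}$$

*Proof.* The level sets of $\gamma(\cdot)$ are semialgebraic by the Tarski–Seidenberg theorem. On each of them, the supremum of the $\delta\le1$ for which (7) holds with $C=1/\delta$ is a positive semialgebraic function of $c$. Partitioning so that this function is continuous on each piece gives (7), and (7) survives further refinement.

For (8), we use induction on $q=\dim A$, the case $q=0$ being trivial. After a finite partition, $A$ is a submanifold that is semialgebraically diffeomorphic to an open subset of $\mathbb R^q$. Diffeomorphisms are locally bi-Lipschitz, so we identify $A$ with this open set.

The set $\mathcal Z=\{(b,z):b\in A,\ z\in Z_b\}$ is closed in $A\times\mathbb R^N$. It has a finite semialgebraic stratification, compatible with $A\times\{0\}$, that satisfies Verdier's condition (w) ([16], [24]). The strata in $A\times\{0\}$ of dimension less than $q$ are covered by the induction hypothesis.

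Let $(c_0,0)$ lie in a stratum of dimension $q$. Condition (w) says that, for $(b,z)\in\mathcal Z$ near $(c_0,0)$ and unit $\xi\in\mathbb R^q$, the vector $(\xi,0)$ is within $O(|z|)$ of the tangent space to the stratum through $(b,z)$. Project $\mathbb R^q\times\{0\}$ orthogonally onto this tangent space and then back onto $\mathbb R^q$. The composition is close to the identity, hence invertible. So, for some constant $M>0$, the tangent space contains a vector
$$(\xi,\zeta)\quad\text{with}\quad|\zeta|\le M|z|.\tag{9}$$

Let $c,c'$ be near $c_0$ and let $z'\in Z_{c'}$ be small. Since $0\in Z_c$, we may assume $z'\neq0$. Minimize
$$|z-z'|+3M|z'|\,|b-c|$$
over all $(b,z)\in\mathcal Z$ with $|b-c|\le|c'-c|$. Comparison with $(c',z')$ shows that a minimizer satisfies
$$|z-z'|\le3M|z'||c-c'|\le|z'|.$$
If $b\neq c$, take $\xi=(c-b)/|c-b|$ in (9). Then $|\zeta|\le2M|z'|$, so the function decreases along a curve in the stratum with velocity $(\xi,\zeta)$. This is impossible. Hence $b=c$, which proves (8). □

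## 3 Exceptional directions of analytic systems

From now on, we take $\bar x=0$ in the proofs.

### 3.1 Directional subregularity via error bounds on sections

**Theorem 10** *Let the system (1) be analytic.*

*(i) For every $\bar x\in S$, the exceptional cone $\mathcal E(F,\bar x)$ has infinite codimension.*

*(ii) The set of solutions at which $F$ is not Hölder metrically subregular of any order has infinite codimension.*

*Proof.* (i) Let $\psi:P\to X\setminus\{0\}$ be a chart of any finite codimension, and set
$$L_p(t,w):=t\psi(p)+w,\qquad(t,w)\in\mathbb R\times W.\tag{10}$$
Apply Theorem 7 to $\Phi(p,z)=H(L_pz)$ and $\phi_i(p,z)=h_i(L_pz)$. Here $R(p,z)=\varphi(L_pz)$, so $R(p,0)=0$ for all $p$.

Let $p_0$ be generic. Every $v$ near $\psi(p_0)$ is of the form $\psi(p)+w$, with $p$ near $p_0$ and $w$ near $0$. For small $t>0$ one has $tv=L_pz$, where $z=t(1,w)$ is near $0$. Therefore
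$$d(tv,S)\le\|L_p\|\,d(z,L_p^{-1}(S))\lesssim\varphi(tv)^\gamma .$$
Thus $\psi(p_0)\notin\mathcal E(F,0)$, and Lemma 3 applies for every $K$.

(ii) Use charts with values in $\Omega$, and apply Theorem 7 to $H(\psi(p)+w)$ and $h_i(\psi(p)+w)$. For generic $p_0$, either $\psi(p_0)\notin S$ or (2) holds near $\psi(p_0)$. Lemma 3 again completes the proof. □

The exceptional cone always lies in $\operatorname{Ker}DH(\bar x)$. So (i) is informative when $DH(\bar x)$ has finite rank, as it does for finitely many constraints. For infinite rank there is the following relative version.

**Corollary 11** *Let (1) be analytic, and let the kernel and the image of $DH(\bar x)$ be closed and complemented. Then $\mathcal E(F,\bar x)$ has infinite codimension in the Banach space $\operatorname{Ker}DH(\bar x)$.*

*Proof.* Write $X=X_1\oplus X_2$ with $X_1=\operatorname{Ker}DH(0)$. Let $\pi$ be a continuous projection onto $\operatorname{Im}DH(0)$, and let $A$ be the isomorphism of $X_2$ onto this image induced by $DH(0)$.

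The analytic map $x\mapsto x_1+A^{-1}\pi H(x)$ has derivative $\mathrm{Id}$ at $0$, so as a change of variables it preserves all directional orders. We may thus assume $\pi H(x)=Ax_2$. Then $\|x_2\|\lesssim\varphi(x)$, and hence $\varphi(x_1)\lesssim\varphi(x)$. The first estimate gives order $1$ in every direction outside $X_1$. Since
$$d(x,S)\le\|x_2\|+d(x_1,S\cap X_1),$$
an exceptional direction in $X_1$ is also exceptional for the restriction of the system to $X_1$. Apply Theorem 10 to that restriction. □

**Remark 12** Theorem 10(i) remains true if the inequalities are replaced by $h(x)\in D$, with $D\subseteq\mathbb R^m$ closed and semialgebraic. This covers semidefinite and complementarity constraints. Indeed, write $D=\bigcup_\nu\{q_{\nu\mu}\le0\ \forall\mu\}$ by Fact 4(ii). For $x$ near $\bar x$, a nearest point of $D$ to $h(x)$ lies in a piece containing $h(\bar x)$, and for this piece $q_{\nu\mu}(h(x))\lesssim d(h(x),D)$. So the exceptional cone is covered by those of finitely many systems (1).

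**Example 13** In Theorem 10(i), one cannot require a single order outside a set of infinite codimension. On $(-1,1)\times\ell^2$, let
$$H(x,y)=\sum_{j\ge1}x^{2j}y_j^2 .$$
Then $S=\{x=0\}\cup\{y=0\}$. Let $u=(x,y)$ with $x\neq0$ and $y_1=\dots=y_k=0\ne y_{k+1}$. One has $d(tu,S)\asymp t$ and $H(tu)\asymp t^{2k+4}$. Thus, for every $k$, the exact order is at most $1/(2k+4)$ on a submanifold of codimension $k$.

### 3.2 Orders on a subspace of infinite codimension

In the range $[0,1/4]$, lower semicontinuity is the only restriction on the exact order along such a subspace.

**Theorem 14** *Let $X_0\neq\{0\}$ be a separable Hilbert space. Let $\beta:X_0\setminus\{0\}\to[0,1/4]$ be lower semicontinuous and constant on rays. There is a continuous polynomial $H:X_0\times\ell^2\to\mathbb R$ of degree four, with zero set $X_0\times\{0\}$, whose exact order at the origin satisfies*
$$\gamma_H(u,0)=\beta(u)\qquad\text{for all }u\in X_0\setminus\{0\}.$$
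*In particular, every closed cone in $X_0\times\{0\}$, with the origin removed, is the exceptional cone of a quartic equation.*

*Proof.* Consider the separable set
$$\mathcal D=\{(u,b):\ \|u\|=1,\ \ 0<b\le1/4,\ \ b\ge\beta(u)\}.$$
Choose a sequence $(u_j,b_j)_{j\ge2}$ in $\mathcal D$ having every point of $\mathcal D$ as a cluster point. Index the standard basis $(e_j)$ of $\ell^2$ by $j\ge2$. Put $s_j=j^{-2}$ and $\xi_j=(u_j/j,\ s_je_j)$, and define
$$H(z)=\sum_{j\ge2}y_j^2\Big(\|z-\xi_j\|^2+s_j^{1/b_j-2}\Big),\qquad z=(x,y).$$
This is a continuous polynomial of degree four. Its zero set is $S=X_0\times\{0\}$, so $d(z,S)=\|y\|$. Fix a unit vector $u\in X_0$.

Let $\gamma>\beta(u)$. Choose $b<\gamma$ with $(u,b)\in\mathcal D$, and a subsequence along which $(u_j,b_j)\to(u,b)$. Along it, $j\xi_j\to(u,0)$ and
$$H(\xi_j)^\gamma/d(\xi_j,S)=s_j^{\gamma/b_j-1}\to0 .$$
So $H$ is not $\gamma$-subregular in direction $(u,0)$.

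Now let $0<\gamma<\beta(u)$, and let $z$ be small with $z/\|z\|$ near $(u,0)$. If $\|z-\xi_j\|\ge\|y\|/2$ for all $j$, then
$$H(z)\ge\|y\|^4/4\ge\|y\|^{1/\gamma}/4.$$
Otherwise $\|z-\xi_j\|<\|y\|/2$ for some $j$, which implies
$$y_j^2\ge\tfrac34\|y\|^2,\qquad\|y\|<2s_j,\qquad\|z-\xi_j\|<s_j .$$
Hence $\|z\|\ge1/(2j)$ and $\|jz-(u_j,0)\|<2/j$. So $j$ is large and $u_j$ is near $u$. By lower semicontinuity, $b_j\ge\beta(u_j)>\gamma$. Therefore
$$H(z)\ge\tfrac34\|y\|^2s_j^{1/\gamma-2}\ge3\,(\|y\|/2)^{1/\gamma}.$$
This proves $\gamma_H(u,0)=\beta(u)$.

In a direction $(x,y)$ with $y\ne0$, the quadratic part of $H$ is positive, so the order $1/2$ is valid. For the last assertion, take $\beta=0$ on the given cone and $\beta=1/4$ elsewhere. □

## 4 The exact directional order of polynomial systems

In this section, (1) is polynomial of degree at most $d$, with $d\ge2$, and $\bar x=0$. We first show that a generic section (10) computes the order exactly. For the behavior of Łojasiewicz exponents under hyperplane sections in $\mathbb C^n$, see [9].

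**Proposition 15** *Let $\psi:P\to X\setminus\{0\}$ be a chart of codimension $k$. There is an analytic map $c:P\to\mathcal C$, with $N=k+1$ and a suitable $r$, such that the following hold for generic $p_0$, for $u=\psi(p_0)$, and for every closed subspace $E\supseteq W+\mathbb Ru$ of $X$.*

*(i) The function $\gamma(c(\cdot))$ is constant near $p_0$.*

*(ii) The restriction $F|_E$ is $\gamma$-subregular in direction $u$ if and only if $\gamma\le\gamma(c(p_0))$.*

*(iii) One has $d(tu,S\cap E)\asymp d(tu,S)$ as $t\downarrow0$.*

*If $m=0$, then $c(p)\le0$ is a system of equations, each written as two inequalities.*

*Proof.* The polynomials $y^*\circ H\circ L_p$, $y^*\in Y^*$, have degree at most $d$ and coefficients in $\mathcal O$. Choose among them a basis $f_1,\dots,f_n$ of their span over $\mathbb K$, and a nonzero $n\times n$ minor of its coefficient matrix. Near a point where this minor does not vanish, Cramer's rule expresses each $y^*\circ H\circ L_p$ with $\|y^*\|\le1$ as a combination of the $f_i(p,\cdot)$ with uniformly bounded coefficients.

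Let $c(p)$ consist of the $\pm f_i(p,\cdot)$ and the $h_i\circ L_p$. For $p$ near a generic $p_0$, we obtain
$$\varphi_{c(p)}\asymp\varphi\circ L_p,\qquad Z_{c(p)}=L_p^{-1}(S).\tag{11}$$

The pieces in Proposition 9 are described by the signs of finitely many polynomials $q$. Each $q\circ c$ is either identically zero or nonzero at generic points. So, near a generic $p_0$, the point $c(p)$ stays in one piece $A$. This proves (i).

A vector $v\in E$ near $u$ equals $\psi(p)+w$, with $p$ near $p_0$ and $w$ small. As $W\subseteq E$, the map $L_p$ takes its values in $E$. Hence (7) and (11) give $d(tv,S\cap E)\lesssim\varphi(tv)^{\gamma_A}$. This is the "if" part of (ii).

The converse and (iii) follow from (11) once we show that
$$d(z,Z_{c(p_0)})\lesssim d(x,S)\le d(x,S\cap E)\lesssim d(z,Z_{c(p_0)})\tag{12}$$
for $z=t(1,w)$ and $x=L_{p_0}z$, with $t>0$ and $w$ small. Only the first inequality needs proof.

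Fix a small $\eta>0$ and let $x'\in S$. If $\|x-x'\|\ge\eta t$, then $d(z,Z_{c(p_0)})\le|z|\lesssim\|x-x'\|$. Otherwise $x'=t(\psi(p')+w')$, where
$$\|p'-p_0\|+|w'-w|\lesssim\|x-x'\|/t<\eta.$$
The point $z'=t(1,w')$ belongs to $Z_{c(p')}$. Since $c$ is locally Lipschitz, (8) yields
$$d(z,Z_{c(p_0)})\lesssim|z-z'|+t\|p'-p_0\|\lesssim\|x-x'\|.$$
Taking the infimum over $x'$ proves (12). □

**Theorem 16** *Let $k\ge0$, $\dim X\ge k+1$ and $\gamma\in(0,1]$. The following are equivalent.*

*(i) Every finite system of polynomial equations and inequalities of degree at most $d$ on $\mathbb R^{k+1}$ is metrically $\gamma$-subregular at each of its solutions.*

*(ii) For every polynomial system (1) of degree at most $d$ on $X$, and at each of its solutions, the directions in which $\gamma$-subregularity fails form a set of codimension at least $k+1$.*

*The equivalence also holds when both statements are restricted to equations.*

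*Proof.* Assume (i). Adding unused variables shows that it also holds on $\mathbb R^{j+1}$ for $j\le k$. For a chart of codimension $j\le k$, we therefore have $\gamma(c(p))\ge\gamma$ in Proposition 15. That proposition, with $E=X$, and Lemma 3 give (ii).

Conversely, suppose that a system on $\mathbb R^{k+1}$ with solution set $Z$ is not $\gamma$-subregular at $0\in Z$. By compactness of the sphere, it fails to be so in some direction $u_0$. Compose the system with a continuous linear surjection $\pi:X\to\mathbb R^{k+1}$. The map $\pi$ is open and $d(x,\pi^{-1}(Z))\asymp d(\pi x,Z)$. So $\gamma$-subregularity fails in every direction of $\pi^{-1}(\{tu_0:t>0\})$. This is a submanifold of codimension $k$, and (ii) is false. □

**Corollary 17** *At every solution, a polynomial system of degree at most $d$ is $\gamma$-subregular in all directions outside a set of codimension at least $k+1$, where*
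$$1/\gamma=d(6d-3)^k\quad\text{if }m=0,\qquad1/\gamma=d^{O((k+1)^2)}\quad\text{in general}.$$
*These orders do not depend on $X$, $Y$ or $m$. If $\dim X\ge k+1$, no $\gamma>d^{-(k+1)}$ has this property for all such systems.*

*Proof.* For equations, statement (i) of Theorem 16 holds with the first order by Kurdyka and Spodzieja [15]. For general systems, it holds with the second by Basu and Mohammad-Nezhad [3]. It fails for $\gamma>d^{-(k+1)}$ by the example $x_1^d=0$, $x_{i-1}=x_i^d$ for $2\le i\le k+1$ (see [14]). If $\dim X\le k$, apply the same bounds directly in $X$. □

The orders in Corollary 17 tend to zero as $k$ grows. For a fixed system with finitely many polynomial constraints this deterioration stops, unlike in Example 13.

**Theorem 18** *Let (1) be polynomial and $\bar x\in S$. There is a set of infinite codimension outside which $\gamma_F(u)$ is a positive rational number and $F$ is $\gamma_F(u)$-subregular in direction $u$.*

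*If $\dim Y<\infty$, the set can be chosen so that $\gamma_F$ takes only finitely many values outside it. In that case, a single order $\gamma>0$, depending on $F$ and $\bar x$, is valid in all directions outside a set of infinite codimension.*

The second assertion needs a lemma. Its proof adapts the regularization procedure of Schmidt [22] and of Ananyan and Hochster [2]; see [8] for a version in infinitely many variables. We use the following bound of Kazhdan, Lampert and Polishchuk ([13], Theorem 1.4): *if $G$ is a nonzero form of degree $j\ge2$ on $\mathbb C^n$ and $\{DG=0\}$ has codimension $b$, then $G$ is a sum of at most $(j-1)b$ products of two forms of positive degree.*

**Lemma 19** *Let $f_1,\dots,f_r$ be real polynomials of degree at most $d$ on $X$. There is an integer $s$ with the following property. For every $k$ and every finite dimensional subspace $E_0$, there are a finite dimensional subspace $E\supseteq E_0$ and real forms $g=(g_1,\dots,g_s)$ on $E$, of degrees between $1$ and $d$, such that:*

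*(a) every $f_i|_E$ is a polynomial in $g_1,\dots,g_s$;*

*(b) the set where $Dg$ is not surjective contains no nonempty submanifold of codimension $k$ in $E$.*

*Proof.* Say that $\nu=(\nu_d,\dots,\nu_1)\in\mathbb N^d$ is *realized* on $E$ if (a) holds for a tuple with $\nu_j$ forms of degree $j$, zero forms being allowed. A type realized on $E$ is realized on all subspaces of $E$. The homogeneous components of the $f_i$ give a type realized on every finite dimensional subspace. Let $\nu$ be the least such type in the lexicographic order, which is a well-ordering, and put $s=\sum\nu_j$.

Suppose that the assertion fails for some $k$ and $E_0$. Take any finite dimensional $E\supseteq E_0$ and a tuple $g$ realizing $\nu$ on $E$. Since (b) fails, the semialgebraic set
$$\{(v,\lambda)\in E\times\mathbb R^s:\ |\lambda|=1,\ D(\lambda\cdot g)(v)=0\}$$
is nonempty and has dimension at least $\dim E-k$. So, for some unit $\lambda$, the critical set of $\lambda\cdot g$ is nonempty and has codimension at most $k+s-1$. The same is then true of its complex critical set $V$.

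Let $j$ be the highest degree of a form $g_i$ with $\lambda_i\ne0$. Let $G$ be the sum of the terms $\lambda_ig_i$ of degree $j$. If $G\neq0$, then $j\ge2$, because $\lambda\cdot g$ has a critical point. The asymptotic cone of $V$ has the same dimension as $V$ and lies in $\{DG=0\}$. By the bound quoted above, $G$ is a sum of at most $d(k+s)$ products of complex forms of lower degree. Taking real and imaginary parts, we see that $G$ is a polynomial in at most $4d(k+s)$ real forms of degree less than $j$. This is trivially true when $G=0$ as well.

Replace one $g_i$ of degree $j$ with $\lambda_i\ne0$ by these forms. Property (a) is preserved. So a type $\nu'<\nu$ is realized on $E$, and $\nu'$ belongs to a finite list that does not depend on $E$.

By the minimality of $\nu$, each type $\nu'$ in this list fails to be realized on some finite dimensional subspace $E_{\nu'}$. The choice $E=E_0+\sum E_{\nu'}$ gives a contradiction. □

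*Proof of Theorem 18.* The first assertion follows from Proposition 15(ii), with $E=X$, and Lemma 3.

Let $\dim Y<\infty$. Write the system as $f_1\le0,\dots,f_r\le0$, so that $\varphi\asymp\max_i[f_i]_+$, and take $s$ from Lemma 19. By Lemma 3, it suffices to find a finite set $\Gamma$, depending only on $r,s,d$, such that $\gamma_F(\psi(p_0))\in\Gamma$ for every chart $\psi$ with values in $X\setminus\{0\}$ and generic $p_0$.

Let $\psi$ have codimension $k$, and let $p_0$ be generic for Proposition 15. Apply Lemma 19 with $E_0=W+\mathbb Rp_0$. Since $W\subseteq E$, the set $\psi(P\cap E)$ is a submanifold of codimension $k$ in $E$ through $\psi(p_0)$. By (b), there are points $p\in P\cap E$ arbitrarily close to $p_0$ such that $Dg$ is surjective at $u=\psi(p)$. For such a $p$ close enough to $p_0$, Proposition 15 gives
$$\gamma_F(\psi(p_0))=\gamma(c(p_0))=\gamma(c(p))=\gamma_{F|_E}(u).\tag{13}$$

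Let $d_j$ be the degree of $g_j$ and write $f_i|_E=\Psi_i\circ g$. Comparing homogeneous components, we may delete from $\Psi_i$ all monomials whose degree for the weights $d_j$ exceeds $d$. So $\deg\Psi_i\le d$. Put
$$R(t,y)=\max_i\big[\Psi_i(t^{d_1}y_1,\dots,t^{d_s}y_s)\big]_+,\qquad \Sigma_t=\{y\in\mathbb R^s:\ R(t,y)=0\}.$$
For $v\in E$ near $u$ and $t>0$, one has $\varphi(tv)\asymp R(t,g(v))$ and
$$d(tv,S\cap E)=t\,d(v,g^{-1}(\Sigma_t))\asymp t\,d(g(v),\Sigma_t),$$
with constants independent of $t$. To justify the last relation, note that $d(v,g^{-1}(\Sigma_t))$ and $d(g(v),\Sigma_t)$ are both bounded, because $g(0)=0\in\Sigma_t$. One inequality then follows from the Lipschitz continuity of $g$ on bounded sets, and the other from its metric regularity at $u$.

Since $g$ is open at $u$, the mapping $F|_E$ is $\gamma$-subregular in direction $u$ if and only if, for some $\delta>0$,
$$t\,d(y,\Sigma_t)\lesssim R(t,y)^\gamma\qquad\text{for }0<t<\delta,\ |y-g(u)|<\delta .$$
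These inequalities belong to a single semialgebraic family. Its parameters are the coefficients of $\Psi$, the point $g(u)\in\mathbb R^s$, the number $\delta$, and the finitely many choices of weights. The family depends only on $r,s,d$, and not on $E$ or $k$. Fact 8 and (13) complete the proof. □

## 5 Applications: Tangent vectors to the solution set

Let $T(S,\bar x)$ be the contingent cone to $S$ at $\bar x$. For $\alpha\ge1$, the kernel of the contingent derivative of order $\alpha$ introduced in [20] is
$$K_\alpha:=CF^\alpha(\bar x,0)^{-1}(0)=\{u:\ \exists\,t_n\downarrow0,\ u_n\to u\text{ with }\varphi(\bar x+t_nu_n)=o(t_n^\alpha)\}.$$
By Proposition 34 of [20], one has $T(S,\bar x)\subseteq K_\alpha$. By the same proposition, a vector $u\in K_\alpha$ is tangent provided $F$ is $1/\alpha$-subregular in direction $u$. Our results remove this proviso outside a small set.

**Theorem 20** *Let $\bar x\in S$.*

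*(i) If (1) is analytic, then $T(S,\bar x)$ and $\bigcap_{\alpha\ge1}K_\alpha$ differ by a set of infinite codimension.*

*(ii) If (1) is polynomial and $\dim Y<\infty$, there is $\alpha$ such that $T(S,\bar x)$ and $K_\alpha$ differ by a set of infinite codimension.*

*(iii) If (1) is a polynomial equation of degree at most $d$, with $d\ge2$, and $\alpha=d(6d-3)^k$, then $K_\alpha\setminus T(S,\bar x)$ has codimension at least $k+1$.*

*(iv) If (1) is polynomial, then every direction $u\in T(S,\bar x)$ outside a set of infinite codimension admits a continuous arc $x(t)=\bar x+tu+o(t)$, $0\le t<\varepsilon$, in $S$. The arc can be taken semialgebraic in a finite dimensional affine subspace.*

*Proof.* Statements (i), (ii) and (iii) follow from the proposition just quoted, combined respectively with Theorem 10, Theorem 18 and Corollary 17.

For (iv), let $u=\psi(p_0)$ be a generic point of a chart, and put $E=W+\mathbb Ru$. If $u\in T(S,0)$, then $\liminf_{t\downarrow0}d(tu,S)/t=0$. By Proposition 15(iii), the same holds for $d(tu,S\cap E)/t$. This function is semialgebraic, so it tends to zero. A semialgebraic choice of nearest points to $tu$ in $S\cap E$ is continuous for small $t$ and gives the arc. Lemma 3 completes the proof. □

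**Example 21** The exceptional sets in (i), (ii) and (iv) can be nonempty. Let $X=\mathbb R\times\ell^2$, $\bar x=0$, and write $z=(x,y)$. For
$$H(z)=\sum_{j\ge1}4^{-j}(y_j-x^2)^2$$
one has $S=\{0\}$. The points $z_n=(n^{-1},\,n^{-2}(e_1+\dots+e_n))$ satisfy $nz_n\to(1,0)$ and $H(z_n)\le4^{-n}$. Hence $(1,0)$ belongs to every $K_\alpha$ but is not tangent.

Next, put $\xi_j=(j^{-1},j^{-2}e_j)$ and
$$H(z)=\Big(\sum_{j\ge1}y_j^2\|z-\xi_j\|^2,\ \ \|y\|^2-x^4\Big).$$
Then $S=\{0\}\cup\{\xi_j:j\ge1\}$. The vector $(1,0)$ is tangent, although $S$ contains no nonconstant arc.
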